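# A short proof of the learning rate of support vector classifiers for density level detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the learning rate of Chen, Zhou, Tang, Tang and Pan for support vector classifiers in density level detection (DLD). Resampling one training point yields a recursion for the tail probability of the risk, and the rate follows directly. The proof uses no capacity estimate and no concentration inequality, and it removes the auxiliary parameter from the original bound.

*Keywords:* Learning rate; Density level detection; Stability; Tail recursion

## 1. Introduction

Steinwart et al. [14] treated density level detection (DLD) as a classification problem and solved it with a support vector machine. Learning rates were obtained in [11,4] under conditions on covering numbers. Chen et al. [5] removed these conditions by means of Rademacher averages and an iteration over shrinking balls. In this paper, we derive their theorem from convexity and independence alone.

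We begin with the setting of [5]. Let $X$ be a bounded subset of a separable Hilbert space, and let $Q$ and $\mu$ be probability measures on $X$ with $dQ=h\,d\mu$. Given a level $\rho>0$, one wants to recover the set $\{h>\rho\}$. A function $f:X\to\mathbb R$ proposes the set $\{f>0\}$, and its error is

$$S_{\mu,h,\rho}(f)=\mu\big(\{f>0\}\,\Delta\,\{h>\rho\}\big).$$

The sample $T=(x_1,\dots,x_{n+m})$ consists of independent points, the first $n$ drawn from $Q$ and the other $m$ from $\mu$. We attach to them the deterministic labels and weights

$$(y_i,w_i)=\Big(1,\frac1{n(1+\rho)}\Big)\ \ (i\le n),\qquad (y_i,w_i)=\Big(-1,\frac{\rho}{m(1+\rho)}\Big)\ \ (i>n).$$

Throughout, $\varepsilon=1/\sqrt m+1/\sqrt n$. Note that $\sum_iw_i=1$ and $w_i\le\varepsilon^2$. With the hinge losses $\ell_i(f)=(1-y_if(x_i))_+$, the empirical and expected risks are

$$\mathcal E_T(f)=\sum_iw_i\ell_i(f),\qquad \mathcal E(f)=\sum_iw_i\,\mathrm E\,\ell_i(f)=\frac1{1+\rho}\int\big[h(1-f)_++\rho(1+f)_+\big]d\mu .$$

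When $f$ depends on the sample, $\mathcal E(f)$ means the last integral.

Let $K$ be a nonzero Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. As in [5], $\kappa=\sup_x\sqrt{K(x,x)}$ is taken to be finite, so that $\|f\|_\infty\le\kappa\|f\|_K$. For $\lambda>0$, the algorithm of [14] returns

$$f_T=\arg\min_{f\in\mathcal H_K}\{\mathcal E_T(f)+\lambda\|f\|_K^2\}.\tag{1}$$

Our main observation is that the tail $G(u)=\Pr\{\mathcal E(f_T)>u\}$ obeys a recursion $uG(u)\le aG(u-b)$. Here $a$ is close to the smallest possible risk and $b$ is small. The recursion comes from the replace-one argument of [3,12], which ordinarily bounds the mean of the risk. We carry an indicator function through that argument, which is possible because the loss is nonnegative.

Section 2 states the learning rate and compares the proof with earlier ones. Section 3 contains the whole proof. Section 4 is a supplement showing that the same recursion also yields a faster rate.

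## 2. Error analysis

We work under the two hypotheses of [5]. The first limits the mass near the level $\rho$.

**Definition 1.** The density $h$ has *$\rho$-exponent* $q\in[0,\infty]$ if, for some $c>0$,

$$\mu(\{|h-\rho|\le\tau\})\le c\tau^q\quad\text{for all }\tau>0.$$

For $q=\infty$ we use the conventions $\tau^q=0$ for $\tau<1$, and $q/(q+1)=1$.

The second hypothesis concerns the Bayes classifier $f_c=I_{\{h>\rho\}}-I_{\{h\le\rho\}}$. Put

$$f_\lambda=\arg\min_{f\in\mathcal H_K}\{\mathcal E(f)+\lambda\|f\|_K^2\},\qquad A=\mathcal E(f_\lambda)+\lambda\|f_\lambda\|_K^2,\qquad \mathcal D(\lambda)=A-\mathcal E(f_c).$$

Comparison with $f=0$ shows that $A\le1$ and $\|f_T\|_K\le\lambda^{-1/2}$.

**Definition 2.** The function $f_c$ is *approximable with exponent* $\beta\in(0,1]$ if, for some $c_\beta\ge1$, we have $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

The main result is the following.

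**Theorem 1.** *Suppose that $h$ has $\rho$-exponent $q$ and that $f_c$ is approximable with exponent $\beta$. Take $\lambda=\varepsilon^{2/(\beta+1)}$. For every $0<\delta<1$, with probability at least $1-\delta$,*

$$S_{\mu,h,\rho}(f_T)\le C\Big(\sqrt{\ln(2/\delta)}\;\varepsilon^{\beta/(\beta+1)}\Big)^{q/(q+1)},\tag{2}$$

*where $C$ depends only on $\rho,q,c,c_\beta$ and $\kappa$.*

Since $\varepsilon\le2$ and $\ln(2/\delta)>1/2$, for every $k_0\ge1$ the right side of (2) is at most

$$2\sqrt2\,C\sqrt{\ln\frac{k_0+1}{\delta}}\;\;\varepsilon^{\frac{q\beta}{(\beta+1)(q+1)}-\frac{q}{2^{k_0}(\beta+1)(q+1)}}.$$

This is the bound of [5, Theorem 1], in which $k_0$ counts iterations. Theorem 1 therefore contains that result for all $m,n$ and $\delta$.

We next compare the available routes to this rate.

The proof in [5] bounds $|\mathcal E-\mathcal E_T|$ uniformly over a ball and then shrinks the ball repeatedly. For the stated exponent one could stop at the first radius $\lambda^{-1/2}$. What remains is the standard argument of [2], the shortest earlier route that we know. It still needs McDiarmid's inequality, symmetrization, the contraction principle and an estimate of the Rademacher average of a ball. Our proof uses none of these four results. It replaces them with one consequence of strong convexity (Lemma 1) and one chain of inequalities (Proposition 1), both proved in full.

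Earlier stability bounds do not give a shorter route. For $m=n$, the stability constant of (1) is $\gamma\asymp n^{-\beta/(\beta+1)}$. The deviation bound of Bousquet and Elisseeff [3] contains the term $\gamma\sqrt n$, which then does not tend to zero. The closest result is due to Feldman and Vondrák [6], who obtain the right order $\sqrt{(\gamma+1/n)\ln(1/\delta)}$ for i.i.d. data and losses in $[0,1]$. They also replace one point under a data-dependent weight, but their weight comes from a differentially private selection among about $1/\delta$ independent samples. To use their method here, one would also have to clip the loss, allow two sampling distributions and control $\mathcal E_T(f_\lambda)$ separately. The sharper bounds in [8,9] rest on moment inequalities for sums of dependent variables.

Lemmas 1 and 2 below are known. Arratia and Baxendale [1, Lemma 2.1], following Ghosh and Goldstein [7], derived and iterated a recursion of the same form for random variables with a bounded size-bias coupling. Our contribution is Proposition 1, which establishes such a recursion for the risk of a regularized minimizer. We have not seen this observation elsewhere.

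Finally, nothing is lost by discarding the iteration over balls. Its final radius, inserted into [5, (12)], points to an exponent almost twice the one stated there. Our recursion reaches the doubled exponent with the help of one classical inequality.

**Theorem 2.** *Under the hypotheses of Theorem 1 and with the same $\lambda$, for every $0<\delta<1$, with probability at least $1-\delta$,*

$$S_{\mu,h,\rho}(f_T)\le C'\Big(\ln(2/\delta)\;\varepsilon^{2\beta/(\beta+1)}\Big)^{q/(q+1)},$$

*where $C'$ depends only on $\rho,q,c,c_\beta$ and $\kappa$.*

For i.i.d. data, the corresponding order of the excess risk is known from the localized Rademacher analysis of [13]. Theorem 2 plays no part in the proof of Theorem 1.

## 3. Proof of Theorem 1

Set $\gamma=\kappa^2\varepsilon^2/\lambda$. We first give the stability estimate of [3], with its proof adapted to weighted samples.

**Lemma 1.** *If $T'$ is obtained from $T$ by replacing one point $x_i$ with $x_i'$, then $\|f_T-f_{T'}\|_\infty\le\gamma$.*

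**Proof.** Let $J_T$ be the objective in (1). Since $\mathcal E_T$ is convex, for $f\in\mathcal H_K$ and $0<s<1$,

$$J_T(f_T)\le J_T\big((1-s)f_T+sf\big)\le(1-s)J_T(f_T)+sJ_T(f)-\lambda s(1-s)\|f-f_T\|_K^2 .$$

Rearranging and letting $s\to0$ gives $\lambda\|f-f_T\|_K^2\le J_T(f)-J_T(f_T)$. Take $f=f_{T'}$ and add the same inequality with $T$ and $T'$ interchanged. With $d=f_T-f_{T'}$, we get

$$2\lambda\|d\|_K^2\le(J_T-J_{T'})(f_{T'})-(J_T-J_{T'})(f_T)\le2w_i\|d\|_\infty ,\tag{3}$$

because $J_T-J_{T'}$ is $w_i$ times a difference of two $1$-Lipschitz losses. Hence $\|d\|_\infty^2\le\kappa^2\|d\|_K^2\le\gamma\|d\|_\infty$. □

The middle expression in (3) is also at most $2\lambda^{-1/2}\|K_{x_i}-K_{x_i'}\|_K$. Thus $T\mapsto f_T$ is continuous as well as bounded, and all expectations below exist.

**Proposition 1.** *Let $G(u)=\Pr\{\mathcal E(f_T)>u\}$. For every $u>0$,*

$$u\,G(u)\le(A+\gamma)\,G(u-2\gamma).$$

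**Proof.** Let $T^i$ be $T$ with $x_i$ replaced by an independent copy. Then $T^i$ has the law of $T$ and is independent of $x_i$. Write $Z=\mathcal E(f_T)$ and $Z_i=\mathcal E(f_{T^i})$. Lemma 1 gives

$$0\le\ell_i(f_{T^i})\le\ell_i(f_T)+\gamma,\qquad|Z-Z_i|\le\gamma.\tag{4}$$

Consequently,

$$\begin{aligned}
uG(u)\le\mathrm E\big[Z\,I_{\{Z>u\}}\big]
&=\sum_iw_i\,\mathrm E\big[\ell_i(f_{T^i})\,I_{\{Z_i>u\}}\big]\\
&\le\mathrm E\big[(\mathcal E_T(f_T)+\gamma)\,I_{\{Z>u-\gamma\}}\big]\\
&\le\mathrm E\big[(\mathcal E_T(f_\lambda)+\lambda\|f_\lambda\|_K^2+\gamma)\,I_{\{Z>u-\gamma\}}\big]\\
&\le\sum_iw_i\,\mathrm E\big[(\ell_i(f_\lambda)+\lambda\|f_\lambda\|_K^2+\gamma)\,I_{\{Z_i>u-2\gamma\}}\big]\\
&=(A+\gamma)\,G(u-2\gamma).
\end{aligned}\tag{5}$$

For the equality in the first line, integrate the $i$th term over $x_i$, replace $T^i$ by the identically distributed $T$, and sum. The second and fourth lines use (4), $\sum_iw_i=1$ and the nonnegativity of the losses. The third line uses the minimality in (1). The last line holds because $\ell_i(f_\lambda)$ depends only on $x_i$, while $Z_i$ is independent of $x_i$ and has the law of $Z$. □

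To pass from the risk to the level set we need a standard comparison, which combines results of [16] and [15,14]. A direct proof is included.

**Lemma 2.** *If $h$ has $\rho$-exponent $q>0$, there is a constant $C_0=C_0(\rho,q,c)$ such that every bounded measurable $f$ satisfies*

$$S_{\mu,h,\rho}(f)\le C_0\big(\mathcal E(f)-\mathcal E(f_c)\big)^{q/(q+1)}.$$

**Proof.** Since $(1-f)_++(1+f)_+\ge2$, we have

$$h(1-f)_++\rho(1+f)_+\ge2\min\{h,\rho\}+|h-\rho|\,(1-f_cf)_+,$$

with equality for $f=f_c$, in which case the last term vanishes. Let $M=\{f>0\}\Delta\{h>\rho\}$. We may assume that $S=\mu(M)>0$. On $M$ we have $f_cf\le0$, so for every $\tau>0$,

$$(1+\rho)\big(\mathcal E(f)-\mathcal E(f_c)\big)\ge\int_M|h-\rho|\,d\mu\ge\tau(S-c\tau^q).$$

Take $\tau=(S/(2c))^{1/q}$ if $q<\infty$, and $\tau=1/2$ if $q=\infty$. □

The main result now follows.

**Proof of Theorem 1.** The choice of $\lambda$ gives $\gamma=\kappa^2\lambda^\beta$. Put

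$$t=\ln(2/\delta),\qquad\theta=\sqrt{t\lambda^\beta}=\sqrt t\,\varepsilon^{\beta/(\beta+1)}.$$

As $S_{\mu,h,\rho}\le1$, we may assume that $q>0$ and $\theta\le1$.

By Proposition 1, $G(u)\le e^{-\theta}G(u-2\gamma)$ whenever $u\ge e^\theta(A+\gamma)$. Applying this $\lfloor t/\theta\rfloor+1$ times gives

$$G\big(e^\theta(A+\gamma)+2\gamma t/\theta\big)\le e^{-t}<\delta.$$

We have $A\le1$, $e^\theta\le1+2\theta\le3$, $\gamma t/\theta=\kappa^2\theta$ and $\lambda^\beta=\theta^2/t\le2\theta$. Hence, with probability at least $1-\delta$,

$$\mathcal E(f_T)-\mathcal E(f_c)\le\mathcal D(\lambda)+2\theta+3\gamma+2\kappa^2\theta\le2(c_\beta+1+4\kappa^2)\,\theta .$$

Lemma 2 turns this into (2). □

## 4. Proof of Theorem 2

We use Hoeffding's inequality in the form given by Pinelis [10, Theorem 3.5]. If $\xi_i$ are independent centered random vectors in a separable Hilbert space with $\|\xi_i\|\le b_i$, then for all $r>0$,

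$$\Pr\Big\{\Big\|\sum_i\xi_i\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2\sum_ib_i^2}\Big).\tag{6}$$

The space $\mathcal H_K$ is separable because $X$ is separable and $K$ is continuous. The idea is to subtract from the loss a supporting line at $f_c$, as in a Bregman divergence, and then to reuse (5).

**Proof of Theorem 2.** Assume $q>0$ and put $t=\ln(2/\delta)$. Let $\alpha_i=\min\{1,\rho/h(x_i)\}$ for $i\le n$, with $\rho/0=\infty$, and let $\alpha_i=\min\{1,h(x_i)/\rho\}$ for $i>n$. Define

$$\tilde\ell_i(f)=\ell_i(f)-\alpha_i(1-y_if(x_i)),\qquad\tilde{\mathcal E}_T=\sum_iw_i\tilde\ell_i,\qquad\xi=\sum_iw_i\alpha_iy_iK_{x_i}.$$

Since $0\le\alpha_i\le1$, the loss $\tilde\ell_i$ is nonnegative and $1$-Lipschitz in $f(x_i)$. The identity $h\min\{1,\rho/h\}=\rho\min\{1,h/\rho\}=\min\{h,\rho\}$ gives $\mathrm E\,\xi=0$ and, for fixed $f$,

$$\mathrm E\,\tilde{\mathcal E}_T(f)=\mathcal E(f)-\frac2{1+\rho}\int\min\{h,\rho\}\,d\mu=\mathcal E(f)-\mathcal E(f_c).$$

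Put $W=\|\xi\|_K^2/(2\lambda)$. From (1) and the inequality $|\langle\xi,f\rangle_K|\le\lambda\|f\|_K^2+W/2$, we obtain

$$\tilde{\mathcal E}_T(f_T)-\tilde{\mathcal E}_T(f_\lambda)\le\lambda\|f_\lambda\|_K^2-\lambda\|f_T\|_K^2+\langle\xi,f_T-f_\lambda\rangle_K\le2\lambda\|f_\lambda\|_K^2+W.\tag{7}$$

Apply (6) to the centered summands of $\xi$ with $b_i=2\kappa w_i$. As $\sum_ib_i^2\le4\lambda\gamma$, we get $\Pr\{W>v\}\le2e^{-v/(4\gamma)}$ for $v>0$. Integration gives $\mathrm E(W-4\gamma t)_+\le8\gamma e^{-t}$.

Let $\tilde G(u)=\Pr\{\mathcal E(f_T)-\mathcal E(f_c)>u\}$. The bounds (4) hold for the new losses, so we may repeat (5) with $\tilde\ell_i$ in place of $\ell_i$. In the third line we use (7) and $W\le4\gamma t+(W-4\gamma t)_+$. Since $\mathcal E(f_\lambda)-\mathcal E(f_c)+2\lambda\|f_\lambda\|_K^2\le2\mathcal D(\lambda)$, the result is

$$u\,\tilde G(u)\le\big(2\mathcal D(\lambda)+4\gamma t+\gamma\big)\,\tilde G(u-2\gamma)+8\gamma e^{-t}.$$

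Thus $\tilde G(u)\le e^{-1}\big(\tilde G(u-2\gamma)+e^{-t}\big)$ for all $u\ge u_0:=e\,(2\mathcal D(\lambda)+4\gamma t+8\gamma)$. After $\lfloor t\rfloor+1$ applications,

$$\tilde G(u_0+2\gamma t)\le e^{-t}+\frac{e^{-t}}{e-1}<\delta.$$

Finally, $t>1/2$ gives $u_0+2\gamma t\le(12c_\beta+57\kappa^2)\,t\lambda^\beta$, and $\lambda^\beta=\varepsilon^{2\beta/(\beta+1)}$. Lemma 2 completes the proof. □
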